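# On the Accuracy of Memory-Based Methods: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Memory-based methods predict the value of a function by averaging stored values at nearby points. Cybenko, Saarinen, Gray, Wu and Khrabrov stated a sample size bound for the $k$ nearest neighbor average in terms of the variation and the variance of the target over balls of one fixed probability. In this paper, we show that their theorem is false as printed, even for a smooth function on the line. We then give one short argument that proves two corrected forms. The first concerns the Monte Carlo average that the original proof actually analyzes, and needs no new hypothesis. The second concerns the true nearest neighbors, and asks for the variation bound on a range of smaller balls as well. Both keep the original constants and the whole range of sample sizes, and neither needs the variance hypothesis.

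## 1. Introduction

Nearest neighbor methods often do better than worst case theory predicts. One explanation is that a target function tends to vary little where the data are concentrated. Cybenko, Saarinen, Gray, Wu and Khrabrov [1] made this quantitative by measuring variation over balls of a given probability $\rho$. Their main theorem says that if the variation and the variance over such balls are small, then the $k$ nearest neighbor average is probably accurate once the sample is large enough.

However, that statement has a defect which no new proof can remove. The argument in [1] treats the $k$ nearest neighbors as independent draws from the ball of probability $\rho$. They are in fact the innermost sample points of that ball. In a sample of size $N$ they occupy a ball of probability about $k/N$, where the function may behave quite differently. We give explicit counterexamples, and so we do not prove the theorem as printed.

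We prove instead that its conclusion holds, with the same constants and without the variance hypothesis, after any one of three changes. One may average the first $k$ sample points to land in the ball, which are the independent draws that the original argument requires. One may keep the $k$ nearest neighbors and impose the variation bound at all probabilities between $5k/N$ and $\rho$, which is no change at all when $N\rho\le 5k$. Or one may raise the number of nearest neighbors to $\max(k,\lceil N\rho/4\rceil)$. The proof uses Chebyshev's inequality once, to count points, and Markov's inequality once, to bound the error.

Other authors have also measured smoothness against probability mass. Chaudhuri and Dasgupta [2] and Döring, Györfi and Walk [3] obtain classification rates in this way. The closest work in technique is that of Györfi, Pestov, Walk and Weiss [4] on regression in metric spaces. We know of no earlier correction or second proof of the theorem of [1].

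Section 2 fixes notation and recalls the printed statement. Section 3 gives the counterexamples, and Section 4 reviews the related methods. Section 5 contains the theorem and its proof, which depend only on Section 2. Section 6 compares the result with the original.

## 2. Background

Let $\mu$ be a Borel probability measure on $\mathbf R^d$ and $f$ a real Borel function. The query $x$ and the sample points $x_1,\dots,x_N$ are independent with law $\mu$. As in the proof in [1], probabilities refer to the query and the sample together. Write $B(x,r)$ for the ball about $x$ of probability $r$. The average variation of $f$ is

$$V(f,\mu,r)=\int\frac1r\int_{B(x,r)}|f(x)-f(y)|\,d\mu(y)\,d\mu(x).$$

The average variance $W(f,\mu,r)$ is the variance of $f$ under $\mu$ conditioned on $B(x,r)$, averaged over $x$.

Fix $\alpha,\delta>0$, a positive integer $k$ and $0<\rho\le1$. The theorem in Section 6 of [1] has three hypotheses:

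$$V(f,\mu,\rho)<\alpha\delta/8, \tag{1}$$

$$W(f,\mu,\rho)<\sqrt k\,\alpha\delta^{3/2}/16, \tag{2}$$

$$N\rho-2\sqrt{N/\delta}\,\sqrt{\rho(1-\rho)}>k. \tag{3}$$

It asserts that, with probability at least $1-\delta$,

$$\Big|f(x)-\frac1{|J|}\sum_{j\in J}f(x_j)\Big|<\alpha, \tag{4}$$

where $J$ indexes the $k$ nearest neighbors of $x$.

It is convenient to measure distance from $x$ by probability. Define the *rank* of $x_i$ by

$$u_i=\mu\{z:|z-x|<|x_i-x|\}+\theta_i\,\mu\{z:|z-x|=|x_i-x|\},$$

where the $\theta_i$ are auxiliary independent uniform variables on $[0,1]$. The second term only breaks ties, and it vanishes when $\mu$ has a density. The $k$ nearest neighbors, with ties broken at random, are the $k$ points of least rank.

Recall the probability integral transform: if $T$ has distribution function $F$ and $\theta$ is an independent uniform variable, then $F(T-)+\theta\,(F(T)-F(T-))$ is uniform on $[0,1]$ (see [5]). Given $x$, the ranks are therefore independent and uniform. Their conditional law does not depend on $x$, so *the family $(u_j)_{j\ne i}$ is independent of $(x,x_i,u_i)$.*

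The event $x_i\in B(x,r)$ implies $u_i\le r$. Both have probability $r$, so they agree almost surely. With $\Delta_i=|f(x)-f(x_i)|$, the definition of $V$ thus reads

$$\Phi(r):=E\big[\Delta_i\,\mathbf 1\{u_i\le r\}\big]=r\,V(f,\mu,r). \tag{5}$$

Note that $\Phi$ is nondecreasing and $\Phi(0)=0$. If spheres carry mass, a ball of probability exactly $r$ may not exist. In that case we read $x_i\in B(x,r)$ as $u_i\le r$ and take (5) as the definition of $V$.

## 3. The Problem of Scale

We first show that (1)–(3) do not give the asserted conclusion, even when $d=1$. For an integer $n\ge1000$, take

$$\alpha=\rho=1/4,\qquad \delta=1/n,\qquad k=2n,\qquad N=n^2.$$

Let $\mu$ spread mass $1/n$ uniformly on each of the light intervals $[-2,-1]$ and $[1,2]$, and mass $1/2-1/n$ uniformly on each of the heavy intervals $[-10,-9]$ and $[9,10]$. Let $f$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

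If $x$ is in a heavy interval, all the mass of $B(x,\rho)$ lies in that interval. If $x$ is in a light interval, a growing ball about $x$ first covers that interval, then covers the other light interval, and then reaches mass $\rho$ within the heavy interval on the same side as $x$. So $f$ differs from $f(x)$ on a fraction $4/n$ of the ball, and

$$V(f,\mu,\rho)=\frac8{n^2},\qquad W(f,\mu,\rho)=\frac8{n^2}\Big(1-\frac4n\Big).$$

The right sides of (1) and (2) are $1/(32n)$ and $\sqrt2/(64n)$, while (3) reads $n^2/4-(\sqrt3/2)n^{3/2}>2n$. All three hypotheses hold.

The number of sample points in each light interval has mean $n$ and variance less than $n$. By Chebyshev's inequality, both numbers lie strictly between $n/2$ and $3n/2$ with probability at least $1-8/n$. When they do, a query in either light interval has more than $n/2$ of its $2n$ nearest neighbors in the other one, and the error exceeds $1/4$. Hence (4) fails with probability at least

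$$\frac2n\Big(1-\frac8n\Big)>\delta.$$

Letting $n$ grow shows that no change of the numerical constants in (1)–(3) repairs the statement.

Nor is it enough to take the least $N$ allowed by (3). Our second example uses a hub, meaning a small set that supplies the nearest neighbors of many queries (compare [6]). Take $\alpha=\delta=1/100$, $\rho=1/2$ and $k=1$. Then (3) reads $N/2-10\sqrt N>1$, whose least solution is $N=404$.

In dimension $d=10^5$, spread mass $\eta=1/2500$ uniformly on the ball of radius $1/100$ about the origin, which is the hub. Spread the remaining mass uniformly on the $d$ balls of the same radius about the unit coordinate vectors. Let $f=\alpha$ on the hub and $f=0$ on the other balls. Then

$$V(f,\mu,\rho)\le\alpha(\eta+\eta/\rho),\qquad W(f,\mu,\rho)\le\alpha^2\eta/\rho,$$

so (1) and (2) hold. Suppose that $x$ is outside the hub, that some sample point is in the hub, and that none is in the small ball containing $x$. The nearest neighbor is then in the hub, and (4) fails. This has probability at least

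$$1-\eta-(1-\eta)^{404}-404/d>0.14=14\,\delta.$$

## 4. The Fixed-Mass Theory

Two existing methods treat the law of the nearest neighbors correctly. We sketch them for comparison and refer to the original articles for details. No result from either is assumed below.

Chaudhuri and Dasgupta [2] condition on the $(k+1)$st neighbor. The first $k$, taken in random order, are then independent draws from the ball it determines, and Hoeffding's inequality compares their average with the mean over that ball. Because the ball is random, their classification bound involves a condition at every radius up to that of $B(x,\rho)$. Our added hypothesis is an averaged condition of the same kind, and we break ties as they do.

Györfi, Pestov, Walk and Weiss [4] single out one sample point and express its selection as a comparison of its rank with an independent beta distributed threshold. They deduce that the density of a randomly chosen neighbor is a beta mixture of densities attached to balls of fixed probability. They then compare different probabilities by monotonicity.

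The independent threshold and the monotonicity both appear in our proof. The saving is that we need neither the conditional law of the neighbors nor the law of the threshold. It is enough that at most $k$ points are selected, and for this reason one argument covers two selection rules.

## 5. Analysis of Memory-Based Methods

**Theorem** – Suppose that $\rho$ satisfies (1) and $N$ satisfies (3). Then (4) holds with probability at least $1-\delta$ in each of the following cases.

(a) $J$ indexes the first $k$ sample points to land in $B(x,\rho)$. Having fewer than $k$ such points counts as failure.

(b) $J$ indexes the $k$ nearest neighbors of $x$, and $V(f,\mu,r)\le\alpha\delta/8$ whenever $5k/N\le r<\rho$.

**Outline of Proof** – A point is used when its rank falls below a threshold set by the other points. By independence, (5) bounds its expected contribution to the error in terms of its chance of being used. These chances sum to at most $k$.

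**Proof** – Put $v=\alpha\delta/8$. The number $M$ of ranks at most $\rho$ is binomial with parameters $N$ and $\rho$. By Chebyshev's inequality and (3),

$$\mathrm{Prob}\{M<k\}\le\frac{N\rho(1-\rho)}{(N\rho-k)^2}<\frac\delta4. \tag{6}$$

In case (a), let $R_i=\rho$ if fewer than $k$ of $u_1,\dots,u_{i-1}$ are at most $\rho$, and let $R_i=0$ otherwise. In case (b), let $R_i$ be the minimum of $\rho$ and the $k$th smallest of $(u_j)_{j\ne i}$, which exists because (3) gives $N>k$. Almost surely, at most $k$ indices satisfy $u_i\le R_i$, and when $M\ge k$ these indices form $J$. So when $M\ge k$, the error in (4) is at most

$$Z=\frac1k\sum_{i=1}^N\Delta_i\,\mathbf 1\{u_i\le R_i\}.$$

We have $\Phi(R_i)\le v\,(R_i+5k/N)$. In case (a) this follows from (1) and $\Phi(0)=0$. In case (b) it follows from $\Phi(R_i)\le\Phi(r)\le vr$ with $r=\min(\rho,\,R_i+5k/N)$.

Since $R_i$ depends only on the other ranks, it is independent of $(\Delta_i,u_i)$. In particular $E R_i=\mathrm{Prob}\{u_i\le R_i\}$, and

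$$EZ=\frac1k\sum_{i=1}^N E\,\Phi(R_i)\le\frac vk\Big(\sum_{i=1}^N\mathrm{Prob}\{u_i\le R_i\}+5k\Big)\le6v.$$

Markov's inequality gives $\mathrm{Prob}\{Z\ge\alpha\}\le3\delta/4$. Adding (6) completes the proof. □

The third repair follows from the same count of points.

**Corollary** – Under (1) and (3) alone, (4) holds with probability at least $1-\delta$ when $J$ indexes the $K=\max(k,\lceil N\rho/4\rceil)$ nearest neighbors of $x$.

**Proof** – If $M<K$, then $M\le\max(k,N\rho/4)$, so $N\rho-M\ge\frac34(N\rho-k)$. As in (6), this has probability less than $\frac{16}9\cdot\frac\delta4<\frac\delta2$. If $M\ge K$, the error is at most $K^{-1}\sum_i\Delta_i\mathbf 1\{u_i\le\rho\}$. This variable has mean $N\rho\,V(f,\mu,\rho)/K<\alpha\delta/2$, so it reaches $\alpha$ with probability less than $\delta/2$. □

## 6. Discussion

Case (a) is the statement toward which the Monte Carlo argument of [1] is directed, with one hypothesis fewer. That argument passes through the mean of $f$ on the ball, controls the bias and the fluctuation separately, and combines four events. Comparing each stored value directly with $f(x)$ removes the local mean, the variance estimate and two of the events.

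There is a simple reason why (2) is dispensable. Multiplying $f$ and $\alpha$ by a small positive constant leaves (1), (3) and (4) unchanged, and it makes (2) true whenever $W$ is finite.

Section 3 shows that case (b) needs some added hypothesis. Ours is automatic, so that the printed theorem holds word for word, when $V(f,\mu,r)$ is nondecreasing on $(0,\rho]$ or when $N\rho\le5k$. The second condition covers the least sample size allowed by (3) whenever $k\ge2/\delta$. Indeed, there is an $N$ with $4k\le N\rho\le5k$, and for it the left side of (3) is at least $(1-1/\sqrt2)N\rho>k$.

The repair also costs nothing in the uses made of the theorem in [1]. There a suitable $\rho$ comes from the limit $V(f,\mu,r)\to0$, from an upper estimate proportional to $r^{1/d}$, or from the vanishing of $V$ below the smallest atom of a finitely supported distribution. Each of these controls all smaller $r$ at the same time, and case (b) then applies to every $N$ satisfying (3).
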